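\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{Universal level statistics from near-maximal efficiency\\ of stochastic quantum scrambling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scrambling has been conjectured to become universal when it proceeds at the maximal rate. We prove a precise form of this conjecture for dynamics with independent stationary increments on $\mathrm U(N)$, without assuming basis invariance, small gates, or continuously distributed gates. Suppose that the generator of the noise-averaged channel damps traceless operators at the maximal rate, up to a relative error $1/(Ng)$ in norm. If $g$ exceeds a fixed power of $\log N$, then at all times bounded away from zero the bulk eigenphases follow the sine process, on average over any window of polylogarithmically many levels. The unfolded spectral form factor then has the random-matrix ramp and plateau, once it is smoothed over its order and a vanishing fraction of the levels is discarded. These conclusions can fail for arbitrarily large bounded $g$, so the criterion is sharp up to logarithms.
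\end{abstract}

\section{Introduction}

Quantum chaos is diagnosed on two widely separated time scales. At short times one asks how quickly information is scrambled, and compares the rate with general upper bounds \cite{SS,MSS}. At long times one asks whether the levels have the correlations of random-matrix theory \cite{BGS}. Stochastic dynamics is a natural setting in which to relate the two, since the spectral form factor (SFF) of its evolution operator is sensitive to both \cite{GHST,KBP,KRS2}.

Kalsi, Romito and Schomerus \cite{KRS} gave this relation a specific form. For processes that are invariant under changes of basis, they showed that the decay rate of the first-order SFF obeys a chaos bound, which is met by Dyson's Brownian motion (DBM) \cite{Dyson}. They found numerically that the unfolded spectrum of DBM collapses onto the circular unitary ensemble (CUE) throughout the evolution. A second process, which misses the bound by a relative amount $1/N$ in Hilbert-space dimension $N$, showed clear deviations. The conjecture behind their work is that maximal efficiency by itself forces universality. This is a strong claim. Efficiency is a property of the averaged channel, which involves one copy of the evolution operator $U$ and one of $U^\dagger$, whereas level statistics involve powers $U^n$ with $n$ of order $N$.

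In this work we prove a precise version of the conjecture, for arbitrary processes with independent stationary increments. We attach to each process one number $g$, such that $1/(Ng)$ is the relative distance of its averaged dynamics from maximal efficiency. If $g\ge(\log N)^{C_0}$, the bulk eigenphases form a sine process with the local density of DBM. This holds at all times bounded away from zero, from any initial unitary, and on average over windows of $(\log N)^{C_0}$ levels (Theorem~\ref{thm:main}). Nothing else is assumed about the gates. They may come from a finite set, and some may be far from the identity. No constant lower bound on $g$ suffices (Proposition~\ref{prop:sharp}).

The closest earlier results concern solvable processes or coarser scales. For DBM, the density of states is known \cite{Biane,Zhong}, as are the local law and the ramp and plateau for the evolution from the identity \cite{AL,FKLZ}. Global limits of basis-invariant jump processes were obtained in Ref.~\cite{Cebron}. For general sums of small independent matrices, the covariance determines the spectrum on scales much larger than the level spacing \cite{BvH,Tropp,CDBBT}. Universality at the level spacing is known for Wigner matrices and sparse random graphs \cite{TV,EY,Himwich,BH,ER}, where the proofs use the structure of the matrix entries. We know of no earlier result that derives level statistics from the averaged channel alone.

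Our proof follows the three-step strategy of Erd\H os, Schlein, Yau and collaborators \cite{EY}: a local estimate, a Lindeberg replacement \cite{TV}, and the relaxation of DBM. The local estimate uses the method of characteristics \cite{HL,vSW,AL}. Its central quantity is a two-resolvent trace of the kind studied for Wigner matrices in Refs.~\cite{CES,CEH}. The relaxation step adapts the contour integrals of Refs.~\cite{Johansson,CNV} to the circle. There are two new ingredients. First, efficiency and unitarity together force strong gates to be rare and to have a small total effect on every state. Second, a small family of functionals, averaged over the gate distribution, obeys closed estimates that involve no higher moment of that distribution.

Section~\ref{sec:background} sets up the chaos bound and the Brownian benchmark. Section~\ref{sec:main} states the criterion and derives it from three propositions. Section~\ref{sec:applications} applies it to the SFF and to discrete circuits, and shows how it fails at bounded $g$. Section~\ref{sec:conclusions} concludes. The appendices contain the remaining proofs.

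\section{Background and objective}\label{sec:background}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, $\langle B\rangle=N^{-1}\tr B$, and $\Re B=(B+B^\dagger)/2$. Scalars are identified with multiples of the identity, and $\HH$ is the upper half-plane.

\subsection{Stochastic dynamics and the chaos bound}

A \emph{scrambling process} is a stochastically continuous process $U(t)$ in $\mathrm U(N)$ with $U(0)=1$ whose increments $U(t)U(s)^\dagger$ are independent and stationary. This covers time-homogeneous Brownian models, gates applied at Poisson times, and their combinations. The two lowest moments form semigroups,
\begin{equation}
\E\,U(t)=e^{-t\Gamma},\qquad \E\,U(t)BU(t)^\dagger=e^{-t\cL}B .
\end{equation}
The superoperator $\cL$ annihilates the identity and has traceless values. The SFF of order $n$ is $K_n(t)=\E|\tr U(t)^n|^2$, and $K_1(t)=\Tr e^{-t\cL}$.

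Put $\gamma_0=\Re\langle\Gamma\rangle$ and $\gamma_1=\Tr\cL/(N^2-1)$. Differentiating $K_1(t)\ge|\E\tr U(t)|^2$ at $t=0$ gives
\begin{equation}\label{eq:bound}
\gamma_1\le\frac{2\gamma_0}{1-N^{-2}} .
\end{equation}
This is the first-order chaos bound of Ref.~\cite{KRS}. In the basis-invariant case treated there, every traceless operator decays at the rate $\gamma_1$. In general, $\gamma_1$ is the mean decay rate.

We assume $\gamma_0>0$, which only excludes deterministic evolution. Rescaling time and multiplying $U(t)$ by a deterministic phase, we normalize
\begin{equation}\label{eq:normalization}
\langle\Gamma\rangle=\tfrac12 .
\end{equation}
The maximal rate is then $2\gamma_0=1$, up to $O(N^{-2})$.

\subsection{The Brownian benchmark}

DBM is the solution of $dU_{\rm D}=(-i\,dH-\frac12dt)U_{\rm D}$, where $H$ is a Hermitian Brownian motion with $\E\,dH_{kl}\,dH_{mn}=N^{-1}\delta_{kn}\delta_{lm}\,dt$. It has $\Gamma=\frac12$, and $\cL B=B$ for traceless $B$.

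We write the eigenvalues of a unitary matrix $U$ as $e^{-i\phi_j}$ and repeat the eigenphases $\phi_j$ periodically along the real line. For $\zeta\in\HH$ let
\begin{equation}
R(\zeta)=(1-e^{i\zeta}U)^{-1},\qquad \hat R=R-1,\qquad
m_U(\zeta)=i\big\langle R-\tfrac12\big\rangle=\frac1{2N}\sum_{j=1}^N\cot\frac{\phi_j-\zeta}2 .
\end{equation}
The function $m_U$ is the Stieltjes transform of the periodic spectrum, with weight $1/N$ per level.

Fix a unitary $V$ and $t>0$. We use the following result of Biane and Zhong \cite{Biane,Zhong}, stated there in the variable $e^{i\omega}$. The map $\omega\mapsto\omega-t\,m_V(\omega)$ is a conformal bijection from $\{\omega\in\HH:\Im\omega>t\Im m_V(\omega)\}$ onto $\HH$. Its inverse $\omega(\zeta)$ extends continuously to the real line, and
\begin{equation}\label{eq:rho}
\rho_t(E)=\frac{\Im\omega(E)}{\pi t}
\end{equation}
is a probability density on the circle. It is the large-$N$ density of states of $U_{\rm D}(t)V$.

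Two consequences will be needed. First, let $\kappa\le t\le t_1$, $\rho_t(E)\ge\kappa$ and $\omega=\omega(E+iy)$ with $0\le y\le2$. Then, with positive constants depending only on $\kappa$ and $t_1$,
\begin{equation}\label{eq:stable}
c\le\Im\omega\le C,\qquad \Re\big(1-s\,m_V'(\omega)\big)\ge c\quad(0\le s\le t).
\end{equation}
To see this, sum over the periodic spectrum of $V$ to obtain
\[
\Re m_V'(\omega)=\frac{\Im m_V(\omega)}{\Im\omega}-\frac{2(\Im\omega)^2}{N}\sum_j|\phi_j-\omega|^{-4}.
\]
The first term is at most $1/t$. Hence $\Re\omega'>0$, so $\Im\omega$ increases with $y$ and is at least $\pi\kappa^2$. It equals $y+t\Im m_V(\omega)$ and is therefore bounded. The subtracted term is then bounded below, which proves Eq.~\eqref{eq:stable}. In particular $|\omega'|\le C$, $|\rho_t'(E)|\le C$, and $m_V(\omega)$ stays in a compact subset of $\HH$.

Second, $\Im m_V(\omega)\ge\frac12\tanh(\frac12\Im\omega)$, so $\Im\omega(E)\ge t/3$ for large $t$. It follows that, uniformly in $E$, $V$ and $N$,
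\begin{equation}\label{eq:late}
\rho_t(E)\to1/2\pi,\qquad\rho_t'(E)\to0\qquad(t\to\infty).
\end{equation}

The local limit of the CUE is the \emph{sine process}, the determinantal point process with kernel $\sin\pi(x-y)/\pi(x-y)$. Our objective is to show that this limit, with the density \eqref{eq:rho}, is forced on every process in which all operators come close enough to the bound \eqref{eq:bound}.

\section{Single-parameter criterion for universality}\label{sec:main}

\subsection{Efficiency parameter and main result}

In the normalization \eqref{eq:normalization}, define $g\in(0,\infty]$ by
\begin{equation}\label{eq:g}
\frac1g=N\max_{\tr B=0,\ B\ne0}\frac{\|\cL B-B\|_2}{\|B\|_2}.
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Fix $\kappa>0$. For each $N$, take a scrambling process with
\begin{equation}\label{eq:criterion}
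g\ge(\log N)^{C_0},
\end{equation}
a deterministic unitary $V$, a time $t\ge\kappa$, and an interval $I$ of length at least $(\log N)^{C_0}/N$ on which $\rho_t\ge\kappa$. Let $\phi_j$ be the eigenphases of $U(t)V$, and let $E$ be uniform in $I$ and independent of the process. Then
\[
\{N\rho_t(E)(\phi_j-E)\}_j
\]
converges in law, in the vague topology, to the sine process as $N\to\infty$.
\end{theorem}

All data except $\kappa$ may depend arbitrarily on $N$, so the convergence is uniform in them.

\subsection{Interpretation of the parameter}

For a basis-invariant process, $1/g=N|1-\gamma_1/2\gamma_0|$. DBM has $g=\infty$, while the Cauchy process of Ref.~\cite{KRS}, with $\gamma_1=N/(N+1)$, has $g\to1$. If instead $U(t)$ and $U(t)^\dagger$ have the same law, then $\cL$ is self-adjoint and $K_1(t)-1$ is a sum of $N^2-1$ exponentials. The criterion then says that all their rates lie within $1/(Ng)$ of the maximal one, so it can be checked on the first-order SFF.

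To describe what it implies for the gates, we fix the conventions of the proof. Let $\ell=\log N$. Constants $c,C$ may depend on $\kappa$, on an upper bound for $t$, and on test functions. We write $x\lesssim y$ if $x\le\ell^{C_1}y$ for large $N$, with an absolute exponent $C_1$. Set
\begin{equation}
\xi=\ell^{-D},\qquad\delta=\xi^{120},\qquad\varepsilon=\delta^6,\qquad C_0=1500D .
\end{equation}
Only finitely many exponents $C_1$ occur, and none depends on $D$. We take $D$ larger than all of them, so that $x\lesssim\xi y$ implies $x=o(y)$.

For a gate $u\in\mathrm U(N)$ put $X=u-1$. Unitarity reads
\begin{equation}\label{eq:unitarity}
X+X^\dagger=-X^\dagger X=-XX^\dagger .
\end{equation}
Call a finite measure $\Pi$ on gates \emph{isotropic} if, for all matrices $B,B'$,
\begin{align}
\Big\|\int X\,d\Pi+\frac12\Big\|&\le\frac\varepsilon N,\label{eq:I1}\\
\Big|\int\tr(XBX^\dagger B')\,d\Pi-\frac{\tr B\,\tr B'}N\Big|&\le\frac\varepsilon N\|B\|_2\|B'\|_2.\label{eq:I2}
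\end{align}
This property is preserved by a change of basis. Call a gate \emph{strong} if it belongs to $\cJ=\{\|X\|_2>\delta\}$, and \emph{weak} otherwise.

\begin{lemma}\label{lem:iso}
Under condition \eqref{eq:criterion}, for large $N$ and all sufficiently small $dt$, the measure $\mathrm{Law}(U(dt))/dt$ is isotropic. For large $N$, every isotropic measure satisfies
\begin{gather}
\Big|\int\tr(XB)\tr(X^\dagger B')\,d\Pi-\frac{\tr BB'}N\Big|\le\frac\varepsilon N\|B\|_1\|B'\|_1,\label{eq:I3}\\
\Big\|\int_\cA X\,d\Pi\Big\|^2\le\frac{2\,\Pi(\cA)}N\quad\text{for every set $\cA$ of gates},\label{eq:I4}\\
\Pi(\cJ)\le8\delta^2N,\qquad\Big\|\int_\cJ X\,d\Pi\Big\|\le4\delta,\qquad\Big\|\int_\cJ X^\dagger X\,d\Pi\Big\|\le8\delta.\label{eq:I5}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:iso}. Strong gates can thus occur as often as $N/\mathrm{polylog}\,N$ times, and cannot be ignored. But their total action on any fixed state is small.

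\subsection{Derivation of universality}

Whether a gate is a small perturbation of the levels near a phase $E_0$ depends on its matrix elements between the corresponding eigenvectors. We measure these with a weight that narrows as time advances.

Let $t\ge\kappa$ be bounded and $\rho_t(E_0)\ge\kappa$. Choose $\beta\in\{\xi^{12},\xi^{15}\}$, and put $\eta=1/(N\beta)$ and $\eta_s=\eta+t-s$ for $0\le s\le t$. For the $O(\ell)$ integers $k\ge0$ with $2^k\eta\le2$, let $\omega_k=\omega(E_0+i2^k\eta)$ and $\mu_k=m_V(\omega_k)$. The characteristics are
\begin{equation}\label{eq:char}
\zeta_k(s)=\omega_k-s\mu_k=E_0+i2^k\eta+(t-s)\mu_k .
\end{equation}
Given the state $U$ at time $s$, define the positive weight $P$, the weighted gate $Z$ and its strength $Y$ by
\begin{equation}\label{eq:weight}
P=\sum_k\Big(\Re R(\zeta_k(s))-\frac12\Big),\qquad Z=P^{1/2}XP^{1/2},\qquad Y(X)=\|Z\|_2^2 .
\end{equation}

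A \emph{censored process} $U_s$ starts from a deterministic unitary $U_0$ with $\|U_0-V\|_2^2\le\xi^8N$. Gates are proposed with a deterministic Poisson intensity $\Pi_s(du)\,ds$. Here $\Pi_s$ is isotropic and piecewise constant in $s$, with at most $CN$ pieces. A proposed gate acts by $U\mapsto uU$ if it lies in
\[
\cG=\{u\notin\cJ:\ Y(X)\le\xi^8\},
\]
evaluated at the current state and time, and is rejected otherwise.

The three steps are as follows. They are proved in Appendices~\ref{app:flow}, \ref{app:replace} and \ref{app:relax}.

\begin{proposition}[Local estimate]\label{prop:flow}
For a censored process, with probability at least $1-N^{-10}$ the following bounds hold for all $s\le t$, all $k$, and every measure $\Pi'$ in the family $(\Pi_r)_{r\le t}$:
\begin{gather}
|m_{U_s}(\zeta_k(s))-\mu_k|\le\xi^2,\label{eq:law}\\
\int_{\cJ^c\cap\{Y>\delta\}}Y\,d\Pi'\le\frac{8\beta}{\xi\eta_s},\qquad
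\int_{\{Y>\delta\}}Y\,d\Pi'\lesssim\delta N+\frac\beta{\xi\eta_s}.\label{eq:tail}
\end{gather}
The expected number of rejected weak gates is $\lesssim\xi^3$.
\end{proposition}

\begin{proposition}[Replacement]\label{prop:replace}
Take a censored process with $\beta=\xi^{15}$, and let $\tau=\xi^{-13}/N$. Let $E$ be uniform in an interval centered at $E_0$ of length between $\eta$ and $2\eta$. Fix $z_1=i$, $z_2,\dots,z_n\in\HH$ and a real $f\in C_c^\infty(\mathbb R^n)$, and put
\[
F(U)=f\big(\Im m_U(E+z_1/N),\dots,\Im m_U(E+z_n/N)\big).
\]
Then $|\E F(U_t)-\E F(U_{\rm D}(\tau)U_{t-\tau})|\lesssim\xi$, where $E$, $U_{\rm D}$ and the censored process are independent.
\end{proposition}

\begin{proposition}[Relaxation]\label{prop:relax}
Let $U$, $E$ and $\tau$ be deterministic sequences with $\tau\to0$ and $N\tau\to\infty$. Suppose that $m_U(E+\tau z)$ converges locally uniformly on $\HH$ to a constant $\mu\in\HH$, and that $|m_U(E+iy)|\le C$ for $y\ge\tau$. If $\phi_j$ are the eigenphases of $U_{\rm D}(\tau)U$, then $\{N(\Im\mu/\pi)(\phi_j-E)\}_j$ converges in law to the sine process.
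\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first assume that $t$ is bounded. At fixed $N$, the compound Poisson process with intensity $\Pi=\mathrm{Law}(U(dt))/dt$ converges in law at time $t$ to $U(t)$ as $dt\to0$. By Lemma~\ref{lem:iso}, we may therefore assume that $U$ is compound Poisson with isotropic intensity $\Pi$. Subdividing $I$, we may also assume that it is an interval as in Proposition~\ref{prop:replace}. On it, $\rho_t$ is constant up to a factor $1+o(1)$.

\emph{Strong gates.} Let $w_s$ be the time-ordered product of the strong gates in $(s,t]$. By Eq.~\eqref{eq:I5}, $\E w_0=\exp(t\int_\cJ X\,d\Pi)$ is within $C\delta$ of the identity, so $\E\|w_0-1\|_2^2\le C\delta N$. With probability $1-o(1)$ there are at most $N$ strong gates and $\|w_0-1\|_2^2\le\xi^8N$. Condition on any such realization.

The process $w_sU(s)V$ runs from $w_0V$ to $U(t)V$. It does not move at the strong gates, and a weak gate $u$ multiplies it by $w_suw_s^\dagger$. It is thus driven by the weak gates of the isotropic measures $\Pi_s=w_s\Pi w_s^\dagger$. By the last assertion of Proposition~\ref{prop:flow}, it coincides with probability $1-o(1)$ with the censored process driven by the same gates, for any one choice of center in $I$ and of $\beta$. Let $U_s$ be the censored process with center $E_0$ and $\beta=\xi^{15}$.

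\emph{A Brownian ending gives the sine process.} Fix a sequence of points $E\in I$. Apply Proposition~\ref{prop:flow} with center $E$ and $\beta=\xi^{12}$, for which $\eta/\tau=\xi$. With probability $1-o(1)$, the matrix $U=U_{t-\tau}$ satisfies
\begin{equation}\label{eq:samples}
\big|m_U\big(E+\tau(\mu_k+i2^k\xi)\big)-\mu_k\big|\le\xi^2\quad\text{for all }k .
\end{equation}
Take any sequence of such matrices, and pass to a subsequence on which $\mu_0\to\mu\in\HH$. We have $\mu_k=\mu+o(1)$ when $2^k\xi\le1$. The functions $z\mapsto m_U(E+\tau z)$ map $\HH$ to itself and form a normal family. Any limit takes the value $\mu$ somewhere on each segment $\mu+i[2^{-j},2^{1-j}]$, $j\ge1$, and is therefore identically $\mu$.

For $\tau\le y\le1$, the point $E+iy$ is at bounded hyperbolic distance from one of the points in Eq.~\eqref{eq:samples}. The Schwarz--Pick lemma gives $|m_U(E+iy)|\le C$, a bound that is trivial for $y\ge1$. Proposition~\ref{prop:relax} now shows that the conclusion of the theorem holds for $U_{\rm D}(\tau)U_{t-\tau}$.

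\emph{Removing the Brownian ending.} The positive harmonic function $z\mapsto\Im m_U(E+z/N)$ is the Poisson integral of the points $N(\phi_j-E)$. The average of $\Im m_U(E+i/N)$ over $E\in I$ is at most $C\Im m_U(E_0+i\eta)$. By Eq.~\eqref{eq:law} and Harnack's inequality, these random functions are tight for $U=U_t$. By Proposition~\ref{prop:replace}, they are also tight for $U=U_{\rm D}(\tau)U_{t-\tau}$ and have the same subsequential limit laws. The boundary measure of a positive harmonic function depends on it continuously in the vague topology. The two point processes therefore have the same limit.

\emph{Late times.} By passing to subsequences, only the case $t\to\infty$ remains. Fix a large $t_1$, condition on $U(t-t_1)V$, and apply the result just proved to the last interval of length $t_1$. By Eq.~\eqref{eq:late}, the corresponding density is uniformly close to $1/2\pi$, as is $\rho_t$. Let $N\to\infty$ and then $t_1\to\infty$.
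\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Collapse of the unfolded spectrum}

The numerical test of Ref.~\cite{KRS} unfolds the whole spectrum and compares it with the CUE, for which $K_n=\min(n,N)$ when $n\ge1$. Define the unfolded phases by $\psi_j=2\pi\int_0^{\phi_j}\rho_t(E)\,dE$.

\begin{corollary}\label{cor:ramp}
Assume condition \eqref{eq:criterion} and $t\ge\kappa$, and let $V$ be arbitrary.
\begin{enumerate}
\item For an independent uniform $\theta\in[0,2\pi]$, the points $N(\psi_j-\theta)/2\pi$ converge in law to the sine process.
\item There are random sets $\mathcal I\subset\{1,\dots,N\}$ with $\E|\mathcal I|=N-o(N)$ such that $\widetilde K_n=\E|\sum_{j\in\mathcal I}e^{in\psi_j}|^2$ satisfies, for all fixed $0<x_1<x_2$,
\begin{equation}
\frac1{N^2}\sum_{x_1N\le n\le x_2N}\widetilde K_n\longrightarrow\int_{x_1}^{x_2}\min(x,1)\,dx .
\end{equation}
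\end{enumerate}
\end{corollary}

\begin{proof}
The point $\theta$ is the unfolded image of a phase $E$ with density $\rho_t$. For any $\kappa'>0$, the probability that $\rho_t(E)<2\kappa'$ is at most $4\pi\kappa'$. Divide the circle into intervals of length about $N^{-1/2}$. By Eqs.~\eqref{eq:stable} and \eqref{eq:late}, $\rho_t$ is constant up to a factor $1+o(1)$ on each interval that meets $\{\rho_t\ge2\kappa'\}$. Apply Theorem~\ref{thm:main} to these intervals and let $\kappa'\to0$. This proves the first claim.

Put $y_j=N\psi_j/2\pi$, extended with period $N$. Let $\mathcal I_M$ consist of the levels that have at most $M$ points $y_k$ within distance one. For a Schwartz function $f$ with transform $\hat f(y)=\int f(x)e^{2\pi ixy}dx$, Poisson summation gives
\[
\frac1{N^2}\sum_nf(n/N)\Big|\sum_{j\in\mathcal I_M}e^{in\psi_j}\Big|^2=\frac1N\sum_{j\in\mathcal I_M}\ \sum_{k\in\mathcal I_M+N\mathbb Z}\hat f(y_j-y_k).
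\]
The retained points have bounded density. Hence the right side is the $\theta$-average of a bounded functional of the configuration seen from $\theta$, and this functional is almost surely continuous under the sine process. Letting $N\to\infty$ and then $M\to\infty$, its expectation tends to
\[
\hat f(0)+\int\hat f(y)\Big(1-\frac{\sin^2\pi y}{\pi^2y^2}\Big)dy=f(0)+\int f(x)\min(|x|,1)\,dx .
\]
In the same limit $\E|\mathcal I_M|/N\to1$. Choose $M\to\infty$ slowly enough for a countable dense set of $f\in C_c^\infty(0,\infty)$. Since $\widetilde K_n\ge0$, we can approximate the indicator of $[x_1,x_2]$ from above and below.
\end{proof}

\subsection{Efficient scrambling with discrete gates}

Let $N$ be a power of two. At the times of a Poisson clock of rate $r$, apply a gate $e^{\pm i\theta\sigma}$, where the sign and the Pauli string $\sigma$ are uniform and the angle $\theta$ is fixed. The normalization \eqref{eq:normalization} requires $r=1/(4\sin^2(\theta/2))$. Since $\E\,\sigma B\sigma=\langle B\rangle$, traceless operators obey $\cL B=\cos^2(\theta/2)B$, and
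\begin{equation}
g=4r/N .
\end{equation}
A circuit of $N\,\mathrm{polylog}\,N$ gates from this finite set therefore has the local statistics of the CUE, in the sense of Theorem~\ref{thm:main}. Such a circuit is specified by $N\,\mathrm{polylog}\,N$ random bits, far fewer than the $N^2$ parameters of a unitary matrix.

More generally, let the gates be $wu_0^{\pm1}w^\dagger$ with a uniform sign. Here $w$ is drawn from a unitary 2-design, such as the Clifford group, and $u_0$ is drawn independently with any intensity $\nu$ compatible with Eq.~\eqref{eq:normalization}. All traceless operators then decay at the rate
\begin{equation}\label{eq:design}
\gamma_1=\frac{N^2-\int|\tr(1-u_0)|^2\,d\nu}{N^2-1}.
\end{equation}
The theorem applies whenever the integral is at most $N/(\log N)^{C_0}$. For example, the circuit may contain $N/\mathrm{polylog}\,N$ reflections.

\subsection{Deviations at bounded efficiency parameter}

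\begin{proposition}\label{prop:sharp}
For every $g_0<\infty$ there are a fixed $t>0$ and basis-invariant scrambling processes with $\lim_Ng>g_0$ such that, with probability tending to one, $U(t)$ has an eigenvalue of multiplicity at least $N/3$. Consequently, condition \eqref{eq:criterion} cannot be replaced by $g\ge g_0$ in Theorem~\ref{thm:main} or in either part of Corollary~\ref{cor:ramp}.
\end{proposition}

\begin{proof}
Take Haar-distributed $w$ and $u_0=\mathrm{diag}(e^{i\theta},e^{-i\theta},1,\dots,1)$. With $b=2(1-\cos\theta)$, the normalized gate rate is $N/2b$. Equation~\eqref{eq:design} gives $g\to2/b$, which exceeds $g_0$ for small $\theta$. By time $t=b/2$, about $N/4$ gates have acted, and each increases the rank of $U-1$ by at most two. This proves the first statement.

Now take $V=1$. The degenerate level is at divergent distance from a uniform point of the unfolded circle, so any limit in the first part of Corollary~\ref{cor:ramp} has intensity at most $2/3$. That part follows from the conclusion of Theorem~\ref{thm:main}, which therefore fails as well. For the second part, take a Schwartz function $f$ with compact support, $\hat f\ge0$ and $\hat f(0)>0$. The degeneracy makes the right side of the Poisson summation formula of order $N$, even after $o(N)$ levels are removed. To localize this away from $n=0$, note that $|\sum_{j\in\mathcal I}e^{in\psi_j}|\le N$, so the terms $|n|\le x_1N$ contribute only $O(x_1N)$. For small fixed $x_1$, the sum over $x_1N\le n\le x_2N$ must diverge.
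\end{proof}

\section{Conclusions and outlook}\label{sec:conclusions}

We have shown that one condition on the averaged channel, saturation of the chaos bound by all operators to relative accuracy $1/(N\,\mathrm{polylog}\,N)$, determines the energy-averaged bulk level statistics of a process with independent stationary increments. The scale $1/N$ cannot be improved. It is also the scale by which the Cauchy process of Ref.~\cite{KRS} misses the bound.

Several questions remain open. We expect that $g\to\infty$ suffices, but our estimates lose logarithms, and we have not optimized $C_0$. We have not removed the energy average or the exceptional levels in Corollary~\ref{cor:ramp}. That corollary concerns orders $n$ proportional to $N$, and makes no claim about the Poisson-kernel forms proposed in Ref.~\cite{KRS} at fixed $n$. Finally, few-body Brownian models damp operators of different sizes at different rates. They lie outside our criterion, and their observed universality \cite{GHST,KRS2} requires a different argument.

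\appendix

\section{Efficiency and isotropy}\label{app:iso}

We prove Lemma~\ref{lem:iso}. Let $\cL_0B=B-\langle B\rangle$ and $\alpha=(Ng)^{-1}+N^{-2}\le1/N$. Superoperator norms are induced by $\|\cdot\|_2$, so $\|\cL-\cL_0\|=1/(Ng)$. For $\Pi=\mathrm{Law}(U(dt))/dt$ and $dt\to0$,
\[
\int X\,d\Pi\to-\Gamma,\qquad\int XBX^\dagger d\Pi\to\mathcal SB:=\Gamma B+B\Gamma^\dagger-\cL B .
\]
The limit is completely positive, so $\mathcal SB=\sum_aA_aBA_a^\dagger$. With $d=\|\Gamma-\frac12\|$, it is within $\alpha+2d$ of the map $B\mapsto\langle B\rangle$. In particular $\sum_a|v^\dagger A_aw|^2\le2/N+2d$ for unit vectors $v,w$.

To bound $d$, associate with a superoperator $\mathcal M$ the matrix $\widehat{\mathcal M}$ defined by $\widehat{\mathcal M}v=N^{-1}\sum_j\mathcal M(ve_j^\dagger)e_j$. Then $\|\widehat{\mathcal M}\|\le\|\mathcal M\|$, and the map $B\mapsto ABA'$ corresponds to $\langle A'\rangle A$. Since $\widehat{\cL_0}=1-N^{-2}$,
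\[
\Big\|\Gamma-\frac12-\sum_a\langle A_a^\dagger\rangle A_a\Big\|\le\alpha .
\]
The normalized trace gives $\sum_a|\langle A_a\rangle|^2\le\alpha$. Cauchy--Schwarz then gives $d\le\alpha+\sqrt{\alpha(2/N+2d)}$, and hence $d\le7\sqrt{\alpha/N}=o(\varepsilon/N)$. This proves isotropy.

Now let $\Pi$ be any isotropic measure. For $B=v_1v_2^\dagger$ and $B'=v_3v_4^\dagger$ we have $\tr(XB)\tr(X^\dagger B')=\tr(Xv_1v_4^\dagger X^\dagger v_3v_2^\dagger)$, so Eq.~\eqref{eq:I3} follows from Eq.~\eqref{eq:I2}. The singular value decomposition extends it to all $B,B'$. In particular $\int|v^\dagger Xw|^2d\Pi\le2/N$ for unit vectors, and Cauchy--Schwarz gives Eq.~\eqref{eq:I4}. By Eqs.~\eqref{eq:unitarity} and \eqref{eq:I3},
\[
\int\|X\|_2^4\,d\Pi\le4\int|\tr X|^2d\Pi\le4(1+\varepsilon N)\le8\varepsilon N .
\]
Markov's inequality gives the first bound in Eq.~\eqref{eq:I5}. The other two follow from Eqs.~\eqref{eq:I4} and \eqref{eq:unitarity}. \qed

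\section{Estimates along the characteristics}\label{app:flow}

We prove Proposition~\ref{prop:flow}.

\subsection{The weight and a maximal inequality}

Let $d$ be the function of $U$ that assigns to each eigenphase its circular distance from $E_0$. By Eq.~\eqref{eq:char}, $\Im\zeta_k$ is comparable to $y_k=2^k\eta+t-s$, and $|\Re\zeta_k-E_0|\le Cy_k$. On the disc $|\zeta-\zeta_k|\le\frac12\Im\zeta_k$, the matrix $|R(\zeta)|$ is therefore comparable to $(d+y_k)^{-1}$. Since $\Re R-\frac12=\frac12(1-e^{-2\Im\zeta})R^\dagger R$, the $k$th term of $P$ is comparable to $y_k/(d+y_k)^2$. For each value of $d$, some $y_k$ is comparable to $d+\eta_s$. Thus
\begin{equation}\label{eq:Pbounds}
\frac c{d+\eta_s}\le P\le\frac{C\ell}{d+\eta_s}.
\end{equation}
On all these discs, the matrices $P^{-1}$, $a=RP^{-1}$ and $b=\hat RP^{-1}$ have norm at most $C$. Throughout this appendix, $\zeta$ lies in one of the discs.

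Let $H_s$ be an adapted process that is absolutely continuous between gates and changes by $\Delta H$ when a gate is accepted. Its drift is $\cD H=\dot H+\int_\cG\Delta H\,d\Pi_s$. Suppose that $H$ is Hermitian of dimension at most $N$, and that before a stopping time
\begin{equation}\label{eq:maxhyp}
\cD H\le\alpha/\eta_s,\qquad\|\Delta H\|\le\alpha,\qquad\int_\cG(\Delta H)^2d\Pi_s\le\alpha^2/\eta_s
\end{equation}
for a constant $\alpha>0$. Then, with probability at least $1-N^{-20}$,
\begin{equation}\label{eq:max}
\lambda_{\max}(H_s)\le\lambda_{\max}(H_0)+C\ell\alpha
\end{equation}
up to and including the stopping time. This is the argument of Ahlswede and Winter \cite{AW}. The Golden--Thompson inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give $\cD\tr e^{H/\alpha}\le2\eta_s^{-1}\tr e^{H/\alpha}$. Hence $\exp(-2\int_0^sdr/\eta_r)\tr e^{H_s/\alpha}$, when stopped, is a positive supermartingale. Its maximal inequality and $\int_0^tds/\eta_s\le2\ell$ give Eq.~\eqref{eq:max}.

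\subsection{The stopping time}

Write $m=m_{U_s}$. For each $k$ put
\[
h=m(\zeta_k)-\mu_k,\qquad q=m'(\zeta_k),\qquad q^0=\frac{m_V'(\omega_k)}{1-s\,m_V'(\omega_k)},\qquad x=\eta_s(q-q^0).
\]
Here $\dot q^0=(q^0)^2$, and $|q^0|\le C$ by Eq.~\eqref{eq:stable}.

We write $A$ in place of $X$ for a gate integrated against a measure $\Pi'$ of the family, and $Z_A=P^{1/2}AP^{1/2}$. For each such $\Pi'$ and each $\cA\in\{\cJ,\cJ^c\}$ put
\begin{equation}
W=\int_\cJ(APA^\dagger+A^\dagger PA)\,d\Pi',\qquad
\Lambda=\int_\cA\Theta(Y(A))\,d\Pi',\qquad\Theta(y)=\frac{y^{p+1}}{\delta^p+y^p},
\end{equation}
with $p=3\ell$. The matrix $W$ measures the covariance that is missing because strong gates are rejected. The number $\Lambda$ measures the gates of large strength. We have $\Theta(y)\le y$, $\Theta(y)\ge y/2$ for $y\ge\delta$, and
\begin{equation}\label{eq:Theta}
0\le y\Theta'\le(p+1)\Theta,\qquad y^2|\Theta''|\le2(p+1)^2\Theta .
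\end{equation}

At $s=0$, the resolvent identity gives $|h|+|x|\le C\xi^4$. Since $\|P\|\lesssim1$ at that time, Eq.~\eqref{eq:I5} gives $\|W\|\lesssim\delta$, and $\Lambda_0\lesssim\delta N$ for $\cA=\cJ$. Weak gates have $Y\lesssim\delta^2$, so that $\Theta(Y)\le e^{-p}Y$. As $\int Y\,d\Pi'\lesssim N$, this gives $\Lambda_0\le1/N$ for $\cA=\cJ^c$.

Let $\lambda_s=\Lambda_0+\beta/(\xi\eta_s)$, which is deterministic and increasing. We stop when one of the $O(N)$ inequalities
\begin{equation}\label{eq:stop}
|h|<\xi^2,\qquad|x|<\xi,\qquad\|W\|<\xi^3,\qquad\Lambda<2\lambda_s
\end{equation}
first fails. They imply Eqs.~\eqref{eq:law} and \eqref{eq:tail}. All estimates below are made before this stopping time, with $\Pi=\Pi_s$.

The bound on $h$ and Eq.~\eqref{eq:Pbounds} give
\[
\tr P\lesssim N,\qquad\|P\|\lesssim1/\eta_s,\qquad\|P\|_2^2\lesssim N/\eta_s .
\]
Apply Eq.~\eqref{eq:I2} with one argument equal to $P$ and the other of rank one. Apply Eq.~\eqref{eq:I3} to $P^{1/2}BP^{1/2}$, whose Hilbert--Schmidt and trace norms are at most $\|P\|\|B\|_2$ and $\|P\|_2\|B\|_2$. Since $1/(N\eta_s)\le\beta$ and $\varepsilon\le\beta$, we obtain
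\begin{equation}\label{eq:Zbounds}
\Big\|\int(ZZ^\dagger+Z^\dagger Z)\,d\Pi\Big\|\lesssim\frac1{\eta_s},\qquad
\int|\tr ZB|^2\,d\Pi\lesssim\frac\beta{\eta_s}\|B\|_2^2 .
\end{equation}
These two bounds hold for $\Pi'$ as well.

Equations~\eqref{eq:I5} and \eqref{eq:tail} give $\Pi(\cG^c)\le C\xi^{15}N$. Therefore
\begin{equation}\label{eq:rejected}
\Big\|\int_{\cG^c}Z\,d\Pi\Big\|+\Big\|\int_{\cG^c}(ZZ^\dagger+Z^\dagger Z)\,d\Pi\Big\|\lesssim\frac{\xi^3}{\eta_s}.
\end{equation}
The first term is bounded by Eq.~\eqref{eq:I4}. In the second, the strong gates contribute $P^{1/2}WP^{1/2}$, and the rejected weak gates are bounded by Eq.~\eqref{eq:tail}.

\subsection{The effect of one gate}

An accepted gate has $\|Z\|\le\xi^4$. The resolvent expansion gives
\begin{equation}\label{eq:expand}
\Delta R(\zeta)=P^{1/2}T_\zeta P^{1/2},\qquad T_\zeta=\sum_{j\ge1}a(Zb)^j=aZb+aZb(1-Zb)^{-1}Zb .
\end{equation}
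Hence $\Delta P=P^{1/2}TP^{1/2}$, where $T=\sum_k\Re T_{\zeta_k}$ and $\|T\|\lesssim\xi^4$. Unitarity takes the form
\begin{equation}\label{eq:Zunitary}
Z+Z^\dagger=-Z^\dagger P^{-1}Z .
\end{equation}
We can therefore write each of $T_\zeta$ and $T$ as $L+S$, with the following structure. The linear part $L$ is a sum of $\lesssim1$ terms $c_1Zc_2$; if we wish, we may use $Z^\dagger$ in all of them instead. The remainder $S$ is a sum of $\lesssim1$ terms $c_1Z_1c_3Z_2c_2$ with $Z_1,Z_2\in\{Z,Z^\dagger\}$. All matrices $c_i$ have bounded norm, and the outer factors $c_1,c_2$ do not depend on the gate. Equation~\eqref{eq:Zbounds} gives
\begin{equation}\label{eq:LS}
\Big\|\int_\cG L^\dagger L\,d\Pi\Big\|\lesssim\frac1{\eta_s},\qquad\Big\|\int_\cG S^\dagger S\,d\Pi\Big\|\lesssim\frac{\xi^8}{\eta_s}.
\end{equation}
Use the second bound in Eq.~\eqref{eq:Zbounds} for $L$. For $S$, decompose $B$ into rank-one matrices and use Eq.~\eqref{eq:LS} with Minkowski's inequality. This yields
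\begin{equation}\label{eq:variance}
\int_\cG\big(|\tr BT_\zeta|^2+|\tr BT|^2\big)\,d\Pi\lesssim\frac{\xi^8}{\eta_s}\|B\|_1^2 .
\end{equation}

For the drift we expand one order further,
\[
T_\zeta=aZb-aZbZ^\dagger b+aZc_3Zb,\qquad\|c_3\|\le C\xi^4 .
\]
By Cauchy--Schwarz and Eq.~\eqref{eq:Zbounds}, the integral of the last term over $\cG$ has norm $\lesssim\xi^4/\eta_s$. In the first two terms we extend the integral to all gates. By Eq.~\eqref{eq:rejected}, this costs $\lesssim\xi^3/\eta_s$. By isotropy, $\int Z\,d\Pi=-\frac12P$ and $\int ZbZ^\dagger d\Pi=\langle\hat R\rangle P$, up to errors of norm $\lesssim\varepsilon/\eta_s$. Finally, $-(\frac12+\langle\hat R\rangle)R\hat R=m\,\partial_\zeta R$. Altogether,
\begin{equation}\label{eq:drift}
\int_\cG\Delta R\,d\Pi=m\,\partial_\zeta R+P^{1/2}\mathcal E_\zeta P^{1/2},\qquad\|\mathcal E_\zeta\|\lesssim\xi^3/\eta_s .
\end{equation}
The motion of $\zeta_k$ adds $-\mu_k\partial_\zeta R$, leaving $h\,\partial_\zeta R=ih\,abP^2$. Consequently
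\begin{equation}\label{eq:Pdrift}
\cD P=P^{1/2}\mathcal EP^{1/2},\qquad\|\mathcal E\|\lesssim\xi^2/\eta_s .
\end{equation}

\subsection{The Stieltjes transform}

The trace of Eq.~\eqref{eq:drift} reads $\int_\cG\Delta m\,d\Pi=mm'+r$, where $r$ is analytic on the discs and $|r|\lesssim\xi^3/\eta_s$. It follows that
\begin{equation}
\cD h=qh+r,\qquad\cD x=(q+q^0-\eta_s^{-1})x+\eta_s(hm''+r').
\end{equation}
We have $|m''|\le2\Im m/(\Im\zeta_k)^2\le C/\eta_s^2$ at $\zeta_k$, and $|r'|\lesssim\xi^3/\eta_s^2$ by Cauchy's estimate. The two inhomogeneous terms are thus $\lesssim\xi^3/\eta_s$ and $\lesssim\xi^2/\eta_s$.

Since $\Delta m=i\langle PT_\zeta\rangle$, Eq.~\eqref{eq:variance} and Cauchy's formula show that both $h$ and $x$ have jumps $\lesssim\xi^4$ and variance rates $\lesssim\xi^8/\eta_s$.

Let $y$ denote either variable, and let $\gamma$ be its coefficient in the drift. Then $\Re\gamma\le C+\xi/\eta_s$ and $|\gamma|\le C/\eta_s$. Apply Eq.~\eqref{eq:max} to both signs of the real and imaginary parts of $\tilde y_s=y_s-\int_0^s\gamma y$. Since
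\[
y_s=\tilde y_s+\int_0^s\gamma_r\,\tilde y_r\exp\Big(\int_r^s\gamma\Big)dr
\]
and the exponential is bounded, we obtain
\begin{equation}\label{eq:improve1}
|h|\lesssim\xi^3,\qquad|x|\lesssim\xi^2 .
\end{equation}

\subsection{The missing covariance}

Let $\nu$ be the restriction of $\Pi'$ to $\cJ$ plus its image under $A\mapsto A^\dagger$. The map
\[
\cK(B)=\int AP^{1/2}BP^{1/2}A^\dagger\,d\nu
\]
is completely positive, and $\cK(1)=W$. Since $\cD W=\cK(\mathcal E)$ and $\Delta W=\cK(T)$, we have $\|\cD W\|\lesssim\xi^5/\eta_s$ and $\|\Delta W\|\lesssim\xi^4$.

For the variance, fix a unit vector $v$ and write $T=L+S$. The Kadison--Schwarz inequality $\cK(S)^\dagger\cK(S)\le\|W\|\,\cK(S^\dagger S)$ and Eq.~\eqref{eq:LS} give $\int_\cG\|\cK(S)v\|^2d\Pi\lesssim\xi^8/\eta_s$. For the linear part, write $e_j^\dagger\cK(L)v=\tr(LB_j)$ with
\[
B_j=\int P^{1/2}A^\dagger v\,e_j^\dagger AP^{1/2}\,d\nu .
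\]
By Eq.~\eqref{eq:Zbounds}, $\int\|\cK(L)v\|^2d\Pi\lesssim(\beta/\eta_s)\sum_j\|B_j\|_2^2$. Equation~\eqref{eq:I3} gives $\int|\tr(AP^{1/2}B)|^2d\nu\le4\langle P\rangle\|B\|_2^2$. With $f_i(A)=e_i^\dagger P^{1/2}A^\dagger v$, duality therefore yields
\[
\sum_j\|B_j\|_2^2=\sum_i\Big\|\int f_i(A)\,AP^{1/2}d\nu\Big\|_2^2\le4\langle P\rangle\sum_i\int|f_i|^2d\nu=4\langle P\rangle\,v^\dagger Wv\lesssim1 .
\]
Thus Eq.~\eqref{eq:maxhyp} holds for $W$ with $\alpha\lesssim\xi^4$, and
\begin{equation}\label{eq:improve2}
\|W\|\lesssim\xi^4 .
\end{equation}

\subsection{The strength of a gate}

Fix $A$ and write $Y=Y(A)=\tr(PAPA^\dagger)$. An accepted gate changes it by
\begin{equation}\label{eq:DY}
\Delta Y=\tr T(Z_AZ_A^\dagger+Z_A^\dagger Z_A)+\tr(TZ_ATZ_A^\dagger).
\end{equation}
The last term is at most $\|T\|\,Y^{1/2}\|TZ_A\|_2$ in modulus. By Eqs.~\eqref{eq:LS} and \eqref{eq:variance},
\begin{equation}\label{eq:Yfluct}
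|\Delta Y|\lesssim\xi^4Y,\qquad\int_\cG|\Delta Y|^2d\Pi\lesssim\xi^8Y^2/\eta_s .
\end{equation}

By Eq.~\eqref{eq:Pdrift}, the terms of $\cD Y$ that are linear in the change of $P$ are $\lesssim\xi^2Y/\eta_s$. In the last term of Eq.~\eqref{eq:DY}, write the linear part of the first $T$ with $Z$ and that of the second with $Z^\dagger$. By Cauchy--Schwarz and Eq.~\eqref{eq:LS}, the terms containing a remainder integrate to $\lesssim\xi^4Y/\eta_s$. We are left with $\lesssim1$ integrals
\[
\int_\cG\tr(ZMZ^\dagger M')\,d\Pi,\qquad M=c_1Z_Ac_2,\quad M'=c_3Z_A^\dagger c_4,
\]
where the bounded matrices $c_i$ depend on neither gate. Extending such an integral to all gates costs $\lesssim\xi^3Y/\eta_s$, by Cauchy--Schwarz and Eq.~\eqref{eq:rejected}. By Eq.~\eqref{eq:I2}, the result is $N^{-1}\tr(PM)\tr(PM')$, up to an error $\lesssim\varepsilon Y/\eta_s$.

This last term need not be small for an individual $A$, but it is small on average. Indeed, Eq.~\eqref{eq:Zbounds} for $\Pi'$ gives
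\[
\frac1N\int|\tr PM|\,|\tr PM'|\,d\Pi'\lesssim\frac{\beta\|P\|_2^2}{N\eta_s}\lesssim\frac\beta{\eta_s^2}.
\]

Since $|\Delta Y|\le Y/p$, we can expand $\Theta$ to second order using Eq.~\eqref{eq:Theta}. Integrate over $A$, using $\Theta'\le p+1$ for the term just estimated, and Minkowski's inequality with Eq.~\eqref{eq:Yfluct} for the variance. The result is
\[
\cD\Lambda\lesssim\frac{\xi^2\Lambda}{\eta_s}+\frac\beta{\eta_s^2},\qquad|\Delta\Lambda|\lesssim\xi^4\Lambda,\qquad\int_\cG|\Delta\Lambda|^2d\Pi\lesssim\frac{\xi^8\Lambda^2}{\eta_s}.
\]
The ratio $\Lambda/\lambda_s$ starts below one and satisfies Eq.~\eqref{eq:maxhyp} with $\alpha\lesssim\xi$. Hence
\begin{equation}\label{eq:improve3}
\Lambda\le(1+o(1))\lambda_s .
\end{equation}

By a union bound, Eqs.~\eqref{eq:improve1}, \eqref{eq:improve2} and \eqref{eq:improve3} all hold up to and including the stopping time, with probability at least $1-N^{-10}$. They are strictly stronger than Eq.~\eqref{eq:stop}, so on this event the process is never stopped.

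On the same event, weak gates are rejected at a rate of at most $8\beta\xi^{-9}/\eta_s\le8\xi^3/\eta_s$. For every state, $\int Y\,d\Pi\le2(\tr P)^2/N\le2N^3$, so this rate never exceeds $N^4$. Integrating over time proves the last assertion of the proposition. \qed

\section{Replacement of the final gates}\label{app:replace}

We prove Proposition~\ref{prop:replace}.

\subsection{A deterministic expansion}

Fix $U$ and $E$. Let $d'$ be the circular distance of the eigenphase from $E$, and put $Q=(d'+1/N)^{-1}$ and $Y'(X)=\tr(QXQX^\dagger)$. We claim that for every isotropic $\Pi$,
\begin{equation}\label{eq:generator}
\int[F(uU)-F(U)]\,d\Pi=\mathcal M(U,E)+O\Big(\varepsilon N+\int\min(Y',Y'^{3/2})\,d\Pi\Big),
\end{equation}
where $\mathcal M$ does not depend on $\Pi$.

At the points $E+z_j/N$, the matrix $|R|$ is comparable to $Q$. Equations~\eqref{eq:expand} and \eqref{eq:Zunitary} therefore hold with $Q$ in place of $P$ when $Y'\le c$. Moreover $\|Q\|\le N$, and $\|Q\|_2^2$ is comparable to $N^2\Im m_U(E+i/N)$. In the expansion of $\Delta\langle R\rangle$, the first-order term is at most $C(Y'\Im m_U(E+i/N))^{1/2}$. The term of order $k\ge2$ is at most $(CY')^{k/2}$.

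If $\Im m_U(E+i/N)$ exceeds a large constant, then $F(uU)=F(U)=0$ whenever $Y'\le c$, because $f$ has compact support. Equation~\eqref{eq:generator} then holds with $\mathcal M=0$.

Otherwise, expand $F(uU)-F(U)$ to second order. In the quadratic terms, use Eq.~\eqref{eq:Zunitary} so that each contains one $X$ and one $X^\dagger$. Let $R_j=R(E+z_j/N)$ and $B_j=R_j\hat R_j/N$. The resulting polynomial is a combination, with bounded coefficients, of the real parts of
\[
\tr(XB_j),\quad\tr(X\hat R_jX^\dagger B_j),\quad\tr(XB_j)\tr(X^\dagger B_k),\quad\tr(XB_j)\tr(X^\dagger B_k^\dagger).
\]
For $Y'\le c$ the remainder is $O(Y'^{3/2})$. For $Y'>c$ it is $O(Y')$, since $F$ is bounded and the polynomial is $O(Y'^{1/2}+Y')$. We have $\|B_j\|_1+\|\hat R_j\|_2\le CN$. Equations~\eqref{eq:I1}, \eqref{eq:I2} and \eqref{eq:I3} thus determine the integral of the polynomial up to $O(\varepsilon N)$, which proves the claim.

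\subsection{Energy average and interpolation}

Let $P$ and $Y$ be taken at $s=t$. Since $|E-E_0|\le\eta$, Eq.~\eqref{eq:Pbounds} gives $Q\le C\beta^{-1}P$. Averaging over $E$ gains a power,
\[
\E_E\,Q^2\le\frac{CN\eta}{(d+\eta)^2}\le C\beta^{-1}P^2 .
\]
In the eigenbasis of $U$ we have $Y'=\sum_{ij}Q_iQ_j|X_{ij}|^2$. Hence $Y'\le C\beta^{-2}Y$, and Cauchy--Schwarz gives $\E_EY'\le C\beta^{-1}Y$. Use the first bound for $Y\le\delta$ and the second for $Y>\delta$. On the event of Proposition~\ref{prop:flow}, where $\int Y\,d\Pi'\lesssim N$, we obtain
\begin{equation}\label{eq:lindeberg}
\E_E\int\min(Y',Y'^{3/2})\,d\Pi'\lesssim N\Big(\frac{\delta^{1/2}}{\beta^3}+\frac\delta\beta+\frac\beta\xi\Big)\lesssim N\xi^{14}.
\end{equation}
The complementary event is negligible, since always $\int Y'd\Pi'\le2N^3$.

Let $\Pi^\circ$ be the restriction of $\mathrm{Law}(U_{\rm D}(dt))/dt$ to $\|X\|_2\le N^{-2}$. The discarded mass tends to zero with $dt$. For small $dt$, this measure is therefore isotropic. It is also basis invariant, and its gates are never rejected.

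For $t-\tau\le\sigma\le t$, let $U^\sigma$ be the final state of the censored process that uses $\Pi_s$ until time $\sigma$ and $\Pi^\circ$ afterwards. The product of the later gates has a basis-invariant law, so a gate applied at time $\sigma$ can be moved to its left. Thus, for almost every $\sigma$,
\[
\frac d{d\sigma}\E F(U^\sigma)=\E\int_{\cG}[F(uU^\sigma)-F(U^\sigma)]\,d\Pi_\sigma-\E\int[F(uU^\sigma)-F(U^\sigma)]\,d\Pi^\circ,
\]
where $\cG$ is evaluated at time $\sigma$.

Extend the first integral to all gates. After integration over $\sigma$, this costs $\lesssim\tau N\delta^2+\xi^3$, by Eq.~\eqref{eq:I5} and Proposition~\ref{prop:flow}. Now apply Eq.~\eqref{eq:generator} to both integrals, so that $\mathcal M$ cancels, and apply Eq.~\eqref{eq:lindeberg} to $U^\sigma$. This gives
\[
|\E F(U^t)-\E F(U^{t-\tau})|\lesssim\tau N\xi^{14}+\xi^3\lesssim\xi .
\]
The bound is uniform in $dt$. Letting $dt\to0$ at fixed $N$ proves the proposition. \qed

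\section{Short-time Brownian motion on the circle}\label{app:relax}

We prove Proposition~\ref{prop:relax}. After an arbitrarily small perturbation, the eigenphases $a_1,\dots,a_N$ of $U$ are distinct. Put $\vartheta=\tau/N$. The joint density of the eigenphases of $U_{\rm D}(\tau)U$ is proportional to \cite[Eq.~(2.11)]{FKLZ}
\[
\prod_{j<k}\sin\frac{\phi_k-\phi_j}2\,\det[p(\phi_j-a_k)],\qquad p(x)=\sum_{n\in\mathbb Z}\frac{(-1)^{n(N-1)}}{\sqrt{2\pi\vartheta}}e^{-(x+2\pi n)^2/2\vartheta}.
\]
The product of sines is a determinant of the functions $e^{ik\phi}$, $k=-\frac{N-1}2,\dots,\frac{N-1}2$. This is a biorthogonal ensemble \cite{Borodin}. It is therefore determinantal, with kernel $K(x,y)=\sum_kp(x-a_k)f_k(y)$, where $f_k$ lies in the span of these functions and $\int_0^{2\pi}p(x-a_j)f_k(x)\,dx=\delta_{jk}$.

Let $\chi(z)=\prod_j\sin\frac{z-a_j}2$. Lagrange interpolation followed by the backward heat flow gives
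\[
f_k(y)=\frac1{i\sqrt{2\pi\vartheta}}\int\frac{\chi(w)\,e^{(w-y)^2/2\vartheta}}{2\chi'(a_k)\sin\frac{w-a_k}2}\,dw
\]
along any upward vertical line. Shifting $a_k$ by $2\pi$ multiplies the integrand by $(-1)^{N-1}$. Hence, with the sum over all real zeros $a$ of $\chi$,
\begin{equation}\label{eq:kernel}
K(x,y)=\frac1{2\pi i\vartheta}\int dw\sum_a\operatorname*{Res}_{z=a}\frac{e^{[(w-y)^2-(z-x)^2]/2\vartheta}}{2\sin\frac{w-z}2}\,\frac{\chi(w)}{\chi(z)} .
\end{equation}

The action $\Sigma(z)=(z-E)^2/2\tau+N^{-1}\log\chi(z)$ has derivative $(z-E)/\tau-m_U(z)$. By Hurwitz's theorem it has a critical point $z_*=x_*+iy_*=E+\tau(\mu+o(1))$. We claim that, for all real $r$,
\begin{equation}\label{eq:descent}
\Re[\Sigma(x_*+ir)-\Sigma(z_*)]\le-\frac{c(|r|-y_*)^2}\tau,\qquad\Re[\Sigma(z_*+r)-\Sigma(z_*)]\ge\frac{cr^2}\tau .
\end{equation}
On compact subsets of $\HH$ in the variable $(z-E)/\tau$, both bounds follow from $\tau\Sigma''\to1$. On the vertical line, $\Re\Sigma$ is even in $r$, and for $r>0$ its derivative is
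\[
r\Big[\frac{\Im m_U(x_*+ir)}r-\frac1\tau\Big].
\]
The bracket decreases with $r$, vanishes at $y_*$, and is at most $-c/\tau$ at $2y_*$. This proves the first bound.

For the second, let $|r|/\tau$ be large. Join $z_*$ to $z_*+r$ by going up to height $|r|$, across, and down. On the way up, $|\chi|$ increases. On the horizontal segment, $|m_U|\le C$ by the hypothesis and the Schwarz--Pick lemma. On the way down, $\Im m_U\le C|r|/\Im z$, because $\Im z\,\Im m_U(z)$ increases with $\Im z$. The difference of the actions is thus at least $r^2/2\tau-C|r|\log(C|r|/\tau)$. This proves Eq.~\eqref{eq:descent}.

In Eq.~\eqref{eq:kernel}, take $w$ on the line $\Re w=x_*$. Replace the sum of residues by an integral in $z$ along the boundary of the strip $|\Im z|<y_*$, and subtract the residues at $z=w+2\pi n$, which are present for $|\Im w|<y_*$. Multiply the kernel by $e^{[(x_*-x)^2-(x_*-y)^2]/2\vartheta}$, which changes no correlation function. The residue with $n=0$ contributes
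\[
\frac1{2\pi\vartheta}\int_{-y_*}^{y_*}e^{ir(x-y)/\vartheta}\,dr=\frac{\sin[y_*(x-y)/\vartheta]}{\pi(x-y)},\qquad\frac{y_*}\vartheta=N(\Im\mu+o(1)).
\]

Let $x,y=E+O(1/N)$. The residues with $n\ne0$ are $O(e^{-cn^2/\vartheta})$. In the double integral put $r=\Re z-x_*$ and $r'=|\Im w|-y_*$. By Eq.~\eqref{eq:descent} and conjugation symmetry, its integrand is bounded by
\[
\frac C\vartheta\,\frac{\exp[-c(r^2+r'^2)/\vartheta+C|r|/\tau]}{|\sin\frac{w-z}2|}.
\]
The singularities are integrable, and the integral is $O(\vartheta^{-1/2})=O(N/\sqrt{N\tau})=o(N)$. The rescaled kernel therefore converges locally uniformly to the sine kernel. All correlation functions converge, and since they determine the sine process, so does the law. \qed

\begin{thebibliography}{99}\small
\bibitem{SS} Y. Sekino and L. Susskind, Fast scramblers, JHEP 10 (2008) 065.
\bibitem{MSS} J. Maldacena, S. H. Shenker and D. Stanford, A bound on chaos, JHEP 08 (2016) 106.
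\bibitem{BGS} O. Bohigas, M. J. Giannoni and C. Schmit, Characterization of chaotic quantum spectra and universality of level fluctuation laws, Phys. Rev. Lett. 52, 1 (1984).
\bibitem{GHST} H. Gharibyan, M. Hanada, S. H. Shenker and M. Tezuka, Onset of random matrix behavior in scrambling systems, arXiv:1803.08050.
\bibitem{KBP} P. Kos, B. Bertini and T. Prosen, Chaos and ergodicity in extended quantum systems with noisy driving, arXiv:2010.12494.
\bibitem{KRS2} T. Kalsi, A. Romito and H. Schomerus, Hierarchical analytical approach to universal spectral correlations in Brownian quantum chaos, arXiv:2410.15872.
\bibitem{KRS} T. Kalsi, A. Romito and H. Schomerus, Spectral chaos bounds from scaling theory of maximally efficient quantum-dynamical scrambling, Quantum 9, 1651 (2025); arXiv:2310.11355.
\bibitem{Dyson} F. J. Dyson, A Brownian-motion model for the eigenvalues of a random matrix, J. Math. Phys. 3, 1191 (1962).
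\bibitem{Biane} P. Biane, Free Brownian motion, free stochastic calculus and random matrices, Fields Inst. Commun. 12, 1 (1997); Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems, J. Funct. Anal. 144, 232 (1997).
\bibitem{Zhong} P. Zhong, On the free convolution with a free multiplicative analogue of the normal distribution, J. Theor. Probab. 28, 1354 (2015).
\bibitem{AL} A. Adhikari and B. Landon, Local law and rigidity for unitary Brownian motion, arXiv:2202.06714.
\bibitem{FKLZ} P. J. Forrester, M. Kieburg, S.-H. Li and J. Zhang, Dip-ramp-plateau for Dyson Brownian motion from the identity on $U(N)$, arXiv:2206.14950.
\bibitem{Cebron} G. C\'ebron, Matricial model for the free multiplicative convolution, Ann. Probab. 44, 2427 (2016).
\bibitem{BvH} T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. 34, 1734 (2024).
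\bibitem{Tropp} J. A. Tropp, Universality laws for random matrices via exchangeable counterparts, arXiv:2603.05803.
\bibitem{CDBBT} C.-F. Chen, A. M. Dalzell, M. Berta, F. G. S. L. Brand\~ao and J. A. Tropp, Sparse random Hamiltonians are quantumly easy, Phys. Rev. X 14, 011014 (2024).
\bibitem{TV} T. Tao and V. Vu, Random matrices: universality of local eigenvalue statistics, Acta Math. 206, 127 (2011).
\bibitem{EY} L. Erd\H os and H.-T. Yau, \emph{A Dynamical Approach to Random Matrix Theory} (American Mathematical Society, 2017).
\bibitem{Himwich} Z. Himwich, Rising GUE eigenvalue process from a fixed level, arXiv:2604.27619.
\bibitem{BH} P. Bourgade and J. Huang, Loop equations characterize random matrix statistics, arXiv:2607.07617.
\bibitem{ER} Bulk universality for Erd\H os--R\'enyi graphs with diverging mean degree, preprint, arXiv:2612.28928.
\bibitem{HL} J. Huang and B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials, Probab. Theory Relat. Fields 175, 209 (2019).
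\bibitem{vSW} P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, Electron. Commun. Probab. 24 (2019).
\bibitem{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder, Rank-uniform local law for Wigner matrices, Forum Math. Sigma 10, e96 (2022).
\bibitem{CEH} G. Cipolloni, L. Erd\H os and J. Henheik, Eigenstate thermalisation at the edge for Wigner matrices, arXiv:2309.05488.
\bibitem{Johansson} K. Johansson, Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices, Commun. Math. Phys. 215, 683 (2001).
\bibitem{CNV} T. Claeys, T. Neuschel and M. Venker, Boundaries of sine kernel universality for Gaussian perturbations of Hermitian matrices, arXiv:1712.08432.
\bibitem{AW} R. Ahlswede and A. Winter, Strong converse for identification via quantum channels, IEEE Trans. Inf. Theory 48, 569 (2002).
\bibitem{Borodin} A. Borodin, Biorthogonal ensembles, Nucl. Phys. B 536, 704 (1999).
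\end{thebibliography}

\end{document}
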